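# Exact separation for cones of quadratic forms in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a pointed polyhedral cone of dimension $n\ge5$, and let $\mathcal C=\operatorname{cone}\{xx^T:x\in P\}$. Burer and Dong reduced separation for $\mathcal C$ to an optimization problem over the boundary of $P$, which is a semidefinite program when $n=5$. We remove the need for a boundary oracle in every dimension. Provided that semidefinite programs are solved exactly, separation for $\mathcal C$ takes at most $\binom{N+h}{h}$ of them, where $N=n(n+1)/2$ and $h=\lceil n/2\rceil-3$. The count does not depend on the input matrix, on its distance from the boundary of $\mathcal C$, or on the number of facets of $P$. The programs have polynomial size for fixed $n$. In particular, one semidefinite program separates the $6\times6$ completely positive matrices, and one separates the quadratic hull of the box $[0,1]^5$. The method also minimizes a semidefinite-representable convex function over the copositive matrices in a compact semidefinite-representable set. For $n=5,6$ this takes at most two semidefinite programs.

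**Keywords:** Completely positive matrix, Copositive programming, Separation, Semidefinite programming, Radon point

**Mathematics Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

Let $P:=\{x\in\mathbb R^n:Bx\ge0\}$ be a pointed polyhedral cone of dimension $n\ge 5$. Quadratic programs over slices of $P$ become linear problems over
$$\mathcal C:=\mathcal C(P):=\operatorname{cone}\{xx^T:x\in P\},$$
and they are commonly relaxed by replacing $\mathcal C$ with
$$\mathcal D:=\{X\succeq0:BXB^T\ge0\}.$$
To tighten this relaxation one needs to solve the *separation problem*: given a symmetric matrix $X$, either confirm that $X\in\mathcal C$ or find $Q\in\mathcal C^*$ with $\langle Q,X\rangle<0$.

Burer and Dong [7, Theorem 2] solve this problem under the hypothesis that one can optimize over $\mathcal C(\operatorname{bd}P)^*$. In dimension five that cone has a semidefinite representation, and they obtain separation algorithms for the $5\times5$ completely positive matrices and for the box $[0,1]^4$. For the orthant of dimension six or more, the boundary cone has the $5\times5$ copositive cone as a section. By a theorem of Bodirsky, Kummer and Thom [4], it therefore has no semidefinite representation.

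We show that the hypothesis can be dropped. Put
$$N:=\frac{n(n+1)}2,\qquad h:=\Big\lceil\frac n2\Big\rceil-3 .$$
Our main result, Theorem 3, solves the separation problem with at most
$$\binom{N+h}{h}\le n^{n/2}\,2^{O(n)}$$
semidefinite programs. This number is $1$ for $n=5,6$, it is $29$ for $n=7$, and it is $37$ for $n=8$. No genericity, rationality or interiority is required of $X$. To our knowledge, earlier semidefinite methods give no exact separation with a bound independent of $X$, even for completely positive matrices of order six. Section 4.1 makes the comparison.

As in [7], we assume exact real arithmetic and exact solution of each semidefinite program, including detection of infeasibility. We bound the number and the size of the programs and make no claim about bit complexity.

In Section 2 we show that a form which is nonnegative on the codimension-two faces of a cone, but not on the whole cone, generates a valid semidefinite cut. In Section 3 we reduce separation to the codimension-two faces of $P$ by means of three explicit linear inequalities. We then use the cuts to keep the negative sets of successive iterates disjoint, so that a Radon point of the iterates is nonnegative on faces of higher dimension. The same scheme gives exact optimization over $\mathcal C^*$ within compact semidefinite-representable sets. Sections 4 and 5 treat the orthant and the box.

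### 1.1 Notation and terminology

The space $\mathcal S_n$ of symmetric matrices carries the trace inner product, a star denotes the dual cone, and $e$ is the all-ones vector. We write $Q[x]:=x^TQx$ and call $Q$ *copositive on* a set $K$ if $Q[x]\ge0$ for all $x\in K$. For a closed cone $K$, not necessarily convex, the cone $\mathcal C(K):=\operatorname{cone}\{xx^T:x\in K\}$ is closed [23, Lemma 1]. Its dual consists of the matrices copositive on $K$.

We count $P$ among its own faces. For a face $F$, $\operatorname{bd}F$ is its relative boundary, and $\operatorname{rd}F$ is the union of its *ridges*, the faces of $F$ of dimension $\dim F-2$. A set is *semidefinite-representable* if it is a projection of the solution set of a linear matrix inequality. A convex function is called so if its epigraph is. We abbreviate "semidefinite program" to SDP.

## 2 Properties of Quadratic Forms on a Face

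**Assumption 1.** *$P\subseteq\mathbb R^n$ is pointed and full-dimensional, $n\ge5$, and none of the rows $b_1^T,\dots,b_m^T$ of $B$ is redundant.*

Thus $B$ has full column rank, the sets $P_i:=P\cap b_i^\perp$ are the distinct facets of $P$, and $P^*=\{B^Tc:c\ge0\}$.

A cone described with additional equations is made full-dimensional by choosing coordinates on its span. Nothing is lost for separation: if $a\perp\operatorname{span}P$ and $Xa\ne0$, then $-a(Xa)^T-(Xa)a^T$ already separates $X$.

For a face $F$ define
$$\mathcal D(F):=\{X\in\mathcal D:\operatorname{range}X\subseteq\operatorname{span}F\}\supseteq\mathcal C(F).$$
Its dual is semidefinite-representable:
$$\mathcal D(F)^*=\{Q:\ Q-B^TMB\text{ is positive semidefinite on }\operatorname{span}F\text{ for some symmetric }M\ge0\}.\tag{1}$$
Indeed, $\mathcal D(F)$ is the intersection of the polyhedral cone $\{X:BXB^T\ge0\}$ with the cone of positive semidefinite matrices having range in $\operatorname{span}F$. The sum of $uu^T$ over generators $u$ of $F$ lies in the first cone and in the relative interior of the second. Hence the dual of the intersection is the sum of the duals [21, Theorem 20.1].

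The first lemma is the Schur complement argument of [7, Lemma 2 and Theorem 2], stated for an arbitrary $w\in P^*$.

**Lemma 1.** *Let $X\in\mathcal D(F)$ and $w\in P^*$. Then $Xw\in F$. If $Q$ is positive semidefinite on $\operatorname{span}F\cap w^\perp$ and $Q[Xw]\ge0$, then $\langle Q,X\rangle\ge0$.*

*Proof.* Write $w=B^Tc$ with $c\ge0$, and put $x:=Xw$ and $\sigma:=w^TXw$. Then $Bx=BXB^Tc\ge0$, so $x\in P\cap\operatorname{span}F=F$.

If $\sigma=0$, then $Xw=0$, so the range of $X$ lies in $\operatorname{span}F\cap w^\perp$ and $\langle Q,X\rangle\ge0$. If $\sigma>0$, then $X-xx^T/\sigma$ is positive semidefinite by the Cauchy–Schwarz inequality, and its range lies in that subspace. Hence $\langle Q,X\rangle\ge Q[x]/\sigma\ge0$. □

For the orthant, the next fact goes back to Diananda [11]; see also [22, Propositions 2.16 and 2.17].

**Lemma 2.** *Let $\dim F\ge3$. If $Q$ is copositive on $F$ and $Q[u]=0$ for some $u\in F\setminus\operatorname{rd}F$, then $Q\in\mathcal D(F)^*$.*

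*Proof.* The point $u$ lies in the relative interior of a face $G$, which is either $F$ or a facet of $F$. For $v\in\operatorname{span}G$ and small $t>0$,
$$2t^2Q[v]=Q[u+tv]+Q[u-tv]\ge0.$$
So $Q$ is positive semidefinite on $\operatorname{span}G$. This subspace equals $\operatorname{span}F\cap w^\perp$, where $w=0$ or $w=b_i$ for some $i$. For every $X\in\mathcal D(F)$ we have $Xw\in F$ and hence $Q[Xw]\ge0$. Lemma 1 gives $\langle Q,X\rangle\ge0$. □

All of our cuts come from the following lemma.

**Lemma 3.** *Let $\dim F\ge3$, and let $W$ be copositive on $\operatorname{rd}F$ but not on $F$.*

*(i) For every $Q$ copositive on $F$ there is $\mu\ge0$ with $Q+\mu W\in\mathcal D(F)^*$.*

*(ii) Every $Y\in\mathcal D(F)$ with $\langle W,Y\rangle\le0$ belongs to $\mathcal C(F)$.*

*Proof.* (i) Fix a unit vector $v\in F$ with $W[v]<0$. For $0<\varepsilon\le1$, let $\mu_\varepsilon$ be the largest $\mu\ge0$ for which $Q+\varepsilon I+\mu W$ is copositive on $F$. It exists because the set of such $\mu$ is closed, contains $0$, and is bounded above by $(Q[v]+1)/|W[v]|$.

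The form $Q+\varepsilon I+\mu_\varepsilon W$ vanishes at some unit vector $u\in F$, since otherwise compactness would allow $\mu_\varepsilon$ to be increased. On unit vectors of $\operatorname{rd}F$ its value is at least $\varepsilon$, so $u\notin\operatorname{rd}F$. By Lemma 2 the form belongs to $\mathcal D(F)^*$. Now let $\varepsilon\to0$ along a sequence on which the bounded numbers $\mu_\varepsilon$ converge.

(ii) For every $Q\in\mathcal C(F)^*$, part (i) gives $\langle Q,Y\rangle\ge-\mu\langle W,Y\rangle\ge0$. Since $\mathcal C(F)$ is closed, $Y\in\mathcal C(F)$. □

We also need a variant of [7, Lemma 3] in which $w$ may vanish on part of the face. For the orthant it belongs to the theory of almost copositive matrices [24].

**Lemma 4.** *Let $Q$ be copositive on $\operatorname{bd}F$ but not on $F$, and let $w\in P^*$ not vanish identically on $F$. Then $Q$ is positive semidefinite on $\operatorname{span}F\cap w^\perp$.*

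*Proof.* Take $u\in F$ with $Q[u]<0$. Suppose that $Q[v]<0$ for some $v\in\operatorname{span}F\cap w^\perp$, and choose the sign of $v$ so that $u^TQv\le0$. Then $Q[u+tv]<0$ for all $t\ge0$. This ray never meets $\operatorname{bd}F$, so it stays in $F$, and therefore $v\in F$. But $F\cap w^\perp$ is a proper face of $F$, so $Q[v]\ge0$, a contradiction. □

Finally, we recall the standard copositivity test, which uses one definiteness check and one linear system per face.

**Lemma 5.** *Let $w:=B^Te$. For each nonzero face $G$ such that $Q$ is positive definite on $\operatorname{span}G\cap w^\perp$, let $u_G$ be the unique minimizer of $Q[u]$ on $\{u\in\operatorname{span}G:w^Tu=1\}$. Then $Q$ fails to be copositive on $F$ if and only if some such $G\subseteq F$ has $u_G\in G$ and $Q[u_G]<0$.*

*Proof.* Sufficiency is clear. For necessity, consider the minimizers of $Q[\cdot]$ on the polytope $F\cap\{u:w^Tu=1\}$. Choose one, $u$, for which the face $G$ with $u\in\operatorname{relint}G$ has least dimension. For $v\in\operatorname{span}G\cap w^\perp$, optimality gives $u^TQv=0$ and $Q[v]\ge0$. If $Q[v]=0$ with $v\neq0$, moving along $v$ would reach a minimizer in a smaller face. So $Q$ is positive definite on this subspace, and $u=u_G$. □

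## 3 Separation and Optimization

Section 3.1 reduces separation to finding a matrix that is copositive on $\operatorname{rd}P$ and satisfies four linear constraints. Sections 3.2 and 3.3 solve that problem. Section 3.4 assembles the separation algorithm, and Section 3.5 turns to optimization.

### 3.1 Reduction to the ridges

Let $0\ne X\in\mathcal D$. Define
$$x:=XB^Te,\qquad r:=Bx,\qquad\sigma:=e^Tr .$$
The matrix $BXB^T$ is nonnegative and nonzero, so $r\ge0$ and $\sigma>0$. Let $(i,j)$ attain the minimum
$$\lambda:=\min\Big\{\frac{b_k^TXb_l}{r_kr_l}:\ r_kr_l>0\Big\},$$
and put
$$Y:=X-\lambda xx^T,\qquad y:=Yb_i,\qquad z:=Yb_j .\tag{2}$$
The vector $x$ is the one used in [7]. The two additional vectors $y$ and $z$ allow us to pass from facets to ridges.

**Lemma 6.** *We have $Y\in\mathcal D$, $b_i^TYb_j=0$ and $x,y,z\in P$. If $i=j$, then $Y=0$.*

*Proof.* By the choice of $\lambda$, the matrix $BYB^T=BXB^T-\lambda rr^T$ is nonnegative and its $(i,j)$ entry is zero. Its entries sum to $\sigma-\lambda\sigma^2$, so $0\le\lambda\le1/\sigma$. Hence $Y\succeq X-xx^T/\sigma\succeq0$. Thus $Y\in\mathcal D$, and Lemma 1 gives $x,y,z\in P$.

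If $i=j$, the Cauchy–Schwarz inequality $r_i^2\le\sigma\, b_i^TXb_i$ gives $\lambda\ge1/\sigma$. The entries of $BYB^T$ then sum to zero, so $BYB^T=0$ and $Y=0$. □

**Theorem 1.** *Let $0\ne X\in\mathcal D$, with $x,y,z$ as above. Suppose that $Q$ is copositive on $\operatorname{rd}P$ and*
$$Q[x]\ge0,\qquad Q[y]\ge0,\qquad Q[z]\ge0,\qquad\langle Q,X\rangle<0 .$$
*Then $Q\in\mathcal C^*$.*

*Proof.* We have $\langle Q,Y\rangle=\langle Q,X\rangle-\lambda Q[x]<0$. In particular $Y\ne0$, so $i\ne j$.

Suppose that $Q\notin\mathcal C^*$. Lemma 3(ii), with $F=P$ and $W=Q$, gives $Y=\sum_ku_ku_k^T$ with all $u_k\in P$. Since $b_i^TYb_j=0$, each $u_k$ lies in $P_i$ or in $P_j$. Therefore
$$Y=Y_i+Y_j,\qquad Y_i\in\mathcal C(P_i),\quad Y_j\in\mathcal C(P_j).$$
From $Y_ib_i=0$ and $Y_jb_j=0$ we get $Y_jb_i=y$ and $Y_ib_j=z$.

We claim that $\langle Q,Y_j\rangle\ge0$. This is clear if $Q$ is copositive on $P_j$. If it is not, then Lemma 4 applies to $F=P_j$ and $w=b_i$, because $\operatorname{bd}P_j\subseteq\operatorname{rd}P$ and $i\ne j$. So $Q$ is positive semidefinite on $\operatorname{span}P_j\cap b_i^\perp$. As $Q[Y_jb_i]=Q[y]\ge0$, Lemma 1 proves the claim.

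The same argument with $z$ gives $\langle Q,Y_i\rangle\ge0$. Adding the two inequalities contradicts $\langle Q,Y\rangle<0$. □

Dualizing gives a nonlinear representation like [7, Proposition 2], with ridges in place of facets.

**Proposition 1.** *A nonzero $X\in\mathcal D$ belongs to $\mathcal C$ if and only if*
$$X=\alpha\,xx^T+\beta\,yy^T+\gamma\,zz^T+Z\quad\text{for some }\alpha,\beta,\gamma\ge0,\ Z\in\mathcal C(\operatorname{rd}P).\tag{3}$$

*Proof.* Let $K$ be the union of $\operatorname{rd}P$ and the rays through $x,y,z$. Condition (3) says that $X\in\mathcal C(K)$, and $\mathcal C(K)\subseteq\mathcal C$. If $X\notin\mathcal C(K)$, some $Q$ copositive on $K$ has $\langle Q,X\rangle<0$. By Theorem 1, $Q\in\mathcal C^*$, so $X\notin\mathcal C$. □

### 3.2 A class of semidefinite cuts

For $\ell=0,\dots,h$, put $k_\ell:=n-2-2(h-\ell)$, and let $\Sigma_\ell$ be the union of the faces of $P$ of dimension $k_\ell$. Then
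$$\Sigma_0\subseteq\Sigma_1\subseteq\dots\subseteq\Sigma_h=\operatorname{rd}P,\qquad k_0\in\{3,4\}.$$

We handle $\Sigma_0$ by triangulation, as in [1]. Divide each face of dimension $k_0$ into simplicial cones spanned by its extreme rays, and let $\mathcal V$ be the set of their $n\times k_0$ generator matrices. In order at most four, every copositive matrix is the sum of a positive semidefinite and a nonnegative matrix [11]. Dually, every nonnegative positive semidefinite matrix of such order is completely positive [17]. Hence
$$\begin{aligned}
\mathcal C(\Sigma_0)^*&=\{Q:\text{ for each }V\in\mathcal V\text{ there is a symmetric }M_V\ge0\text{ with }V^TQV\succeq M_V\},\\
\mathcal C(\Sigma_0)&=\Big\{\sum_{V\in\mathcal V}VZ_VV^T:\ Z_V\succeq0,\ Z_V\ge0\Big\}.
\end{aligned}\tag{4}$$

Now let $W$ be copositive on $\Sigma_0$ but not on $\Sigma_h$. Its *level* $\ell(W)\in\{1,\dots,h\}$ is the least $\ell$ such that $W$ is not copositive on $\Sigma_\ell$. Let $\mathcal F(W)$ be the set of faces of dimension $k_{\ell(W)}$ on which $W$ is not copositive. Both are computed by Lemma 5. Define
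$$\begin{aligned}
\operatorname{neg}(W)&:=\{u\in\Sigma_{\ell(W)}:W[u]<0\},\\
\mathcal K(W)&:=\{Q:\text{ for each }F\in\mathcal F(W)\text{ there is }\mu_F\ge0\text{ with }Q+\mu_FW\in\mathcal D(F)^*\}.
\end{aligned}$$
By (1), the cone $\mathcal K(W)$ is semidefinite-representable. The multipliers $\mu_F$ play the same role as in the S-lemma descriptions of [23]. A linear cut enforces nonnegativity at one point where $W$ is negative, whereas $\mathcal K(W)$ enforces it on all of $\operatorname{neg}(W)$.

**Lemma 7.** *The cone $\mathcal K(W)$ is closed and contains $\mathcal C(\operatorname{rd}P)^*$. Every $Q\in\mathcal K(W)$ is copositive on $\operatorname{neg}(W)$.*

*Proof.* Let $F\in\mathcal F(W)$, and fix $v\in F$ with $W[v]<0$. Any admissible multiplier satisfies $\mu_F\le Q[v]/|W[v]|$. So the multipliers stay bounded along a convergent sequence in $\mathcal K(W)$, which proves closedness.

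Since $\operatorname{rd}F\subseteq\Sigma_{\ell(W)-1}$, the matrix $W$ is copositive on $\operatorname{rd}F$. Since also $F\subseteq\operatorname{rd}P$, Lemma 3(i) gives the stated inclusion.

Finally, each $u\in\operatorname{neg}(W)$ lies in some $F\in\mathcal F(W)$. Then $Q\in\mathcal K(W)$ implies $Q[u]\ge-\mu_FW[u]\ge0$. □

### 3.3 A finite feasibility algorithm

Radon's theorem [20] states that any $d+2$ points of a $d$-dimensional affine space can be split into two disjoint sets whose convex hulls meet. A point of the intersection is a *Radon point*, and it can be read off from an affine dependence among the points. We use one property of such points:

**(R)** If a linear inequality holds at all but at most one of the $d+2$ points, then it holds at their Radon point.

This is true because one of the two sets contains no violating point. The observation underlies Radon's proof of Helly's theorem, and it was iterated in [9] to approximate center points.

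---

**Algorithm 1** Copositivity on the ridges

**Input:** A convex set $\mathcal L\subseteq\mathcal S_n$ contained in an affine space of dimension $d$.

**Output:** A matrix in $\mathcal L\cap\mathcal C(\operatorname{rd}P)^*$, or EMPTY if there is none.

Start with $\mathcal W:=\emptyset$.

1. Find any $Q\in\mathcal L\cap\mathcal C(\Sigma_0)^*\cap\bigcap_{W\in\mathcal W}\mathcal K(W)$. If there is none, return EMPTY.
2. If $Q$ is copositive on $\Sigma_h$, return $Q$.
3. Delete from $\mathcal W$ all matrices of level less than $\ell(Q)$, and add $Q$ to $\mathcal W$.
4. If $|\mathcal W|\le d+1$, go to Step 1. Otherwise let $Q$ be a Radon point of $\mathcal W$ and go to Step 2.

---

**Theorem 2.** *Algorithm 1 terminates with a correct answer. It executes Step 1 at most $\binom{d+1+h}{h}$ times and Step 2 at most $\binom{d+2+h}{h}$ times. Any matrix it returns is a convex combination of matrices found in Step 1.*

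*Proof.* By induction, every matrix $Q$ that occurs is a convex combination of matrices found in Step 1. It therefore lies in $\mathcal L\cap\mathcal C(\Sigma_0)^*$. So the level in Step 3 is defined, and a matrix returned in Step 2 is a correct answer. By Lemma 7, the set in Step 1 contains $\mathcal L\cap\mathcal C(\operatorname{rd}P)^*$, so the answer EMPTY is also correct.

We show by induction that two further properties hold throughout:

(a) If $W,W'\in\mathcal W$ are distinct, then $W'$ is copositive on $\operatorname{neg}(W)$.

(b) On entry to Step 2, $Q$ is copositive on $\operatorname{neg}(W)$ for every $W\in\mathcal W$.

Property (a) holds initially. If $Q$ comes from Step 1, then (b) follows from Lemma 7. Suppose that $Q$ comes from Step 4, and let $u\in\operatorname{neg}(W)$. By (a), $W$ is the only member of $\mathcal W$ that is negative at $u$. Hence (R) gives $Q[u]\ge0$, which is (b).

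Next we check that Step 3 preserves (a). Let $W$ be an old member that survives the deletion. By (b), $Q$ is copositive on the nonempty set $\operatorname{neg}(W)$, and in particular $Q\ne W$. We must show that $W$ is copositive on $\operatorname{neg}(Q)$. If $\ell(W)>\ell(Q)$, then $W$ is copositive on all of $\Sigma_{\ell(Q)}$. If $\ell(W)=\ell(Q)$, a point $u\in\operatorname{neg}(Q)$ with $W[u]<0$ would lie in $\operatorname{neg}(W)$, contrary to (b). Thus (a) is preserved.

Now consider a Radon point $Q$ formed when $|\mathcal W|=d+2$. Let $\ell$ be the least level present in $\mathcal W$, and let $u\in\Sigma_\ell$. If $W[u]<0$ for some $W\in\mathcal W$, then $\ell(W)=\ell$ and $u\in\operatorname{neg}(W)$. By (a), no other member is negative at $u$. It follows from (R) that $Q$ is copositive on all of $\Sigma_\ell$. So either $Q$ is returned, or $\ell(Q)>\ell$ and Step 3 deletes at least one matrix. Consequently $|\mathcal W|\le d+2$ at all times.

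It remains to count the steps. Let $t_\ell$ be the number of members of $\mathcal W$ of level $\ell$. Step 3 increases $t_{\ell(Q)}$ by one and leaves the counts at higher levels unchanged. So it strictly increases $(t_h,\dots,t_1)$ in the lexicographic order. Step 3 occurs between any two executions of Step 1, and between any two executions of Step 2. Hence the executions of Step 1 take place at distinct vectors with $\sum t_\ell\le d+1$, and those of Step 2 at distinct vectors with $\sum t_\ell\le d+2$. There are $\binom{s+h}{h}$ nonnegative integer vectors of length $h$ with sum at most $s$, which gives both bounds. □

If $\mathcal L$ is semidefinite-representable, then Step 1 is an SDP and the other steps are linear algebra. Let $\varphi$ be the number of faces of $P$. Besides the description of $\mathcal L$ and the $|\mathcal V|$ blocks in (4), the SDP has at most $(d+1)\varphi$ matrix inequalities. Each has order at most $n-2$ and $O(m^2)$ auxiliary variables. For fixed $n$, both $\varphi$ and $|\mathcal V|$ are polynomial in $m$.

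### 3.4 A separation algorithm

---

**Algorithm 2** Separation for $\mathcal C$

**Input:** $X\in\mathcal S_n$.

**Output:** YES if $X\in\mathcal C$; otherwise NO and $Q\in\mathcal C^*$ with $\langle Q,X\rangle<0$.

1. If $X=0$, return YES. If $v^TXv<0$ for some $v$, return NO and $vv^T$. If $b_k^TXb_l<0$ for some $k,l$, return NO and $b_kb_l^T+b_lb_k^T$.
2. Compute $x,y,z$ as in Section 3.1. Run Algorithm 1 with $d=N-1$ and
$$\mathcal L:=\{Q:\ \langle Q,X\rangle=-1,\ Q[x]\ge0,\ Q[y]\ge0,\ Q[z]\ge0\}.$$
3. If the result is EMPTY, return YES. If it is a matrix $Q$, return NO and $Q$.

---

**Theorem 3.** *Under Assumption 1, Algorithm 2 solves the separation problem for $\mathcal C$ for every $X\in\mathcal S_n$. It requires the exact solution of at most*
$$\binom{N+h}{h},\qquad N=\frac{n(n+1)}2,\quad h=\Big\lceil\frac n2\Big\rceil-3,$$
*semidefinite feasibility problems, each of size polynomial in $m$ for fixed $n$. For $n=5,6$, one such problem suffices.*

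*Proof.* Step 1 is correct, and after it we have $0\neq X\in\mathcal D$. If Algorithm 1 returns $Q$, then $Q\in\mathcal C^*$ by Theorem 1 and $\langle Q,X\rangle=-1$. So the answer NO and its certificate are correct.

Conversely, suppose that $X\notin\mathcal C$. Some $Q\in\mathcal C^*$ satisfies $\langle Q,X\rangle=-1$. Because $x,y,z\in P$, this matrix lies in $\mathcal L\cap\mathcal C(\operatorname{rd}P)^*$. So Algorithm 1 does not return EMPTY.

The set $\mathcal L$ lies in a hyperplane of $\mathcal S_n$, and the count is that of Theorem 2 with $d=N-1$. The size bound was given after that theorem. □

### 3.5 Exact optimization

**Theorem 4.** *Let Assumption 1 hold. Let $\mathcal L\subseteq\mathcal S_n$ be compact, semidefinite-representable and of dimension $d$. Let $f:\mathcal S_n\to\mathbb R$ be convex and semidefinite-representable. Each of the following problems can be solved, or shown to be infeasible, by solving the stated number of SDPs exactly:*

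*(i) $\min\{f(Q):Q\in\mathcal L\cap\mathcal C^*\}$, with at most $\binom{d+1+h}{h}+1$ SDPs, and so with at most two if $n=5,6$;*

*(ii) $\min\{f(X):X\in\mathcal L\cap\mathcal C\}$ for $n=5,6$, with at most three SDPs.*

*Proof.* (i) Run Algorithm 1, choosing in Step 1 a minimizer of $f$. The feasible set there is compact by Lemma 7, and it contains $\mathcal L\cap\mathcal C^*$. If the result is EMPTY, the problem is infeasible. Otherwise the output $W$ is a convex combination of these minimizers, so
$$f(W)\le f(Q)\quad\text{for all }Q\in\mathcal L\cap\mathcal C^*.$$

Test whether $W\in\mathcal C^*$ by Lemma 5. If so, $W$ is optimal. If not, Lemma 3(i) gives, for every feasible $Q$, a point
$$\frac{Q+\mu W}{1+\mu}\in\mathcal L\cap\mathcal D^*,\qquad\mu\ge0,$$
whose objective value is at most $f(Q)$. Since $\mathcal D^*\subseteq\mathcal C^*$, minimizing $f$ over $\mathcal L\cap\mathcal D^*$ solves the problem or proves it infeasible.

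(ii) If $\mathcal L\cap\mathcal D$ is empty, the problem is infeasible. Otherwise let $X_1$ minimize $f$ over this set, and test $X_1$ by Algorithm 2. If $X_1\in\mathcal C$, it is optimal.

Suppose that $X_1\notin\mathcal C$, and let $X_0\in\mathcal L\cap\mathcal C$. We claim that the segment $[X_0,X_1]$ meets $\mathcal C(\operatorname{rd}P)$. If it does not, strict separation gives $W$ copositive on $\operatorname{rd}P$ with $\langle W,X_0\rangle<0$ and $\langle W,X_1\rangle<0$. The first inequality shows that $W\notin\mathcal C^*$. Lemma 3(ii) then gives $X_1\in\mathcal C$, a contradiction.

The segment lies in $\mathcal L$, and $f\le f(X_0)$ on it. So it suffices to minimize $f$ over $\mathcal L\cap\mathcal C(\operatorname{rd}P)$. For $n=5,6$ we have $\operatorname{rd}P=\Sigma_0$, and this is an SDP by (4). □

Theorem 4 is consistent with [4], because the choice of the final program depends on the instance.

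## 4 Completely Positive Matrices

Here $P=\mathbb R^n_+$ and $B=I$. The cones $\mathcal C$, $\mathcal C^*$ and $\mathcal D$ consist of the completely positive, copositive and doubly nonnegative matrices.

### 4.1 Literature review

Membership in $\mathcal C$ is NP-hard [12]. For $n\ge5$, neither $\mathcal C$ nor $\mathcal C^*$ is semidefinite-representable [4, Corollary 3.18]. Separation procedures for special $5\times5$ matrices, and for certain larger block matrices, appear in [6, 13]. The general $5\times5$ case is settled in [7].

Several methods apply to arbitrary $n$. Nie's moment hierarchy [18] detects each matrix outside $\mathcal C$ at some finite level, which depends on the matrix. The simplex-type algorithm of Dutour Sikirić, Schürmann and Vallentin [14] finds a rational factorization whenever one exists. Simplicial partitions [5], adaptive ellipsoidal approximations [10], analytic center cutting planes [2] and subgradient methods [19] work in the limit or to a prescribed accuracy. The method of [10] shares with ours the use of adaptively chosen semidefinite constraints. The cutting plane method of [15] for copositive programs is exact if it stops, but finite termination is not proved there.

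Exact membership can also be decided for every $n$ by quantifier elimination, as in Berman and Rothblum [3]. So decidability is not new. What Theorems 3 and 4 add is an exact reduction to explicit SDPs, with a bound on their number that holds for all inputs.

### 4.2 Application and examples

For $n=6$ the algorithm has a short description. Given a nonzero doubly nonnegative $X$, put $x=Xe$. Let $(i,j)$ minimize $X_{ij}/(x_ix_j)$ over the pairs with $x_ix_j>0$, and let $\lambda$ be the minimum. Let $y$ and $z$ be columns $i$ and $j$ of $X-\lambda xx^T$.

**Corollary 1.** *A nonzero doubly nonnegative $6\times6$ matrix $X$ fails to be completely positive if and only if the following system has a solution $Q\in\mathcal S_6$:*

- *$\langle Q,X\rangle=-1$ and $Q[x],\,Q[y],\,Q[z]\ge0$;*
- *each of the fifteen $4\times4$ principal submatrices of $Q$ is the sum of a positive semidefinite and a nonnegative matrix.*

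*Every solution is copositive.*

The orthant has $2^n$ faces, so Theorem 3 also gives the following.

**Corollary 2.** *For $n\ge5$, separation for the $n\times n$ completely positive matrices reduces to the exact solution of at most $n^{n/2}2^{O(n)}$ SDPs, each of size $2^{O(n)}$.*

The first values of the bound in Theorem 3 are:

| $n$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| SDPs | 1 | 1 | 29 | 37 | 1081 | 1596 |

A matrix $X$ is completely positive exactly when $X\in\mathcal C(\mathbb R^n_+\cap\operatorname{range}X)$. So if $\operatorname{rank}X\le6$, complete positivity is decided by at most one SDP of size polynomial in $n$. Theorem 3 covers the case where this intersection has dimension five or six, and a triangulation as in (4) covers smaller dimensions.

**Example 1.** None of the three rank-one terms in (3) can be omitted. Let $n=6$. For $X=ee^T$ we have $y=z=0$ and $X\notin\mathcal C(\operatorname{rd}P)$, so $xx^T$ is needed.

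Now take $X=uu^T+vv^T$, where $u=(0,1,1,1,1,1)^T$ and $v=(1,0,1,1,1,1)^T$. Then $\lambda=0$, and with $(i,j)=(1,2)$ we get $y=v$ and $z=u$. Any vector in a nonnegative factorization of $X$ lies in $\operatorname{span}\{u,v\}$. It also has a zero in one of its first two entries, because $X_{12}=0$. So it is a multiple of $u$ or of $v$. This forces $\alpha=0$, $Z=0$ and $\beta=\gamma=1$.

**Example 2.** In Lemma 3, ridges cannot be replaced by faces of codimension three. Let $n=5$, let $A$ be the adjacency matrix of the 5-cycle, and put
$$H:=ee^T-2A,\qquad W:=2I-ee^T,\qquad X:=5I+3A .$$
Here $H$ is the Horn matrix, which is copositive. The matrix $W$ is copositive on every two-dimensional face, but $W[e]=-15$. The least eigenvalue of $X$ is $5-3(1+\sqrt5)/2>0$, so $X\in\mathcal D$. Since $\langle H,X\rangle=\langle W,X\rangle=-5$, no $\mu\ge0$ satisfies $H+\mu W\in\mathcal D^*$.

## 5 The Box

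Here $P=\{(t,u)\in\mathbb R\times\mathbb R^{n-1}:0\le u\le te\}$ is the cone over $[0,1]^{n-1}$.

### 5.1 Literature review

Anstreicher and Burer [1] prove that $\mathcal C=\mathcal D$ for the square, and they represent $\mathcal C$ for $[0,1]^3$ by triangulation. Burer and Letchford [8] derive valid inequalities from the Boolean quadric polytope. Burer and Dong [7] give exact separation for $[0,1]^4$. More recently, Khajavirad [16] obtained exact semidefinite formulations under sparsity conditions. The result below needs no sparsity.

### 5.2 Application

The cone $P$ has $3^{n-1}+1$ faces. For $n=6$, its ridges are the cones over the $40$ three-dimensional faces of $[0,1]^5$, and each of these cubes splits into five tetrahedra. Theorem 3 therefore yields the following.

**Corollary 3.** *Separation for the cone of quadratic forms over $[0,1]^5$ reduces to the exact solution of one SDP with $200$ semidefinite blocks of order four. For $[0,1]^6$ and $[0,1]^7$, at most $29$ and $37$ SDPs are needed. For $[0,1]^{n-1}$ with $n\ge5$, at most $n^{n/2}2^{O(n)}$ SDPs of size $2^{O(n)}$ are needed.*

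## 6 Future Directions

We have no nontrivial lower bound on the number of programs. In particular, we do not know whether one explicit SDP suffices for $n=7$, or whether $2^{O(n)}$ programs suffice in general. Example 2 shows that advancing by more than two dimensions per level would require a different cut.

It also remains to study the algorithm in finite precision and to test it computationally. Corollary 1 is a natural starting point, since its small SDP can be applied to any six nonnegative variables of a larger relaxation.
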